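# Converses to the Quantum Doeblin Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Doeblin coefficients give computable upper bounds on contraction coefficients and decoupling times. We ask how much these bounds lose. For one use of a channel they can lose everything, but for two consecutive uses we prove converses without dimension factors. If two channels lie within $\varepsilon_1$ and $\varepsilon_2$ of the completely depolarizing channel in normalized diamond distance, then their composition contains a replacer channel with weight at least $1-\varepsilon_1-\varepsilon_2$, and this is sharp. Hence Doeblin coefficients determine the decoupling time of every unital mixing channel within a factor of four. For a general fixed point, we show that the worst-case loss is proportional to the number of qubits by which that state can be compressed. For the complete hockey-stick and conditional trace-distance contraction coefficients, we prove a two-step converse for all channels. This also settles, in the negative, an open question of George, Hirche, Nuradha, and Wilde. Finally, we prove a quantum Aldous–Diaconis inequality, which needs three steps where the classical one needs two.

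## 1 Introduction

### 1.1 Background

The Doeblin coefficient of a classical channel $W$ is $\alpha(W)=\sum_y\min_xW(y|x)$ [1]. It is the largest probability with which $W$ can be said to discard its input, so $W$ contracts total variation distance by a factor of at most $1-\alpha(W)$.

This bound has a converse. A Markov chain is uniformly ergodic exactly when one of its powers satisfies Doeblin's condition [2, Theorem 16.0.2]. Quantitatively, if $W$ is reversible and every row is within $\varepsilon\le 1/2$ of the stationary distribution $\nu$, then

$$W^2(y|x)\ge(1-2\varepsilon)^2\,\nu(y).\tag{1}$$

Inequalities of this type go back to Aldous and Diaconis [3]; see also [4, Chapter 6]. The number of states does not appear in (1). Thus Doeblin's method, applied to a power of the chain, finds the mixing time up to a universal constant.

Quantum Doeblin coefficients were introduced by Wolf [5] and Hirche [6]. George, Hirche, Nuradha, and Wilde [7] developed their theory and proved the bounds

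$$\eta^c_{\rm Tr}(\mathcal N)\le1-\alpha(\mathcal N),\qquad \eta^c_\gamma(\mathcal N)\le1-\alpha_+(\mathcal N)\quad(\gamma\ge1)\tag{2}$$

on the complete trace-distance and hockey-stick contraction coefficients. They also introduced the decoupling time and bounded it using (2). The second inequality was extended to conditional contraction coefficients in [8].

Two limitations are known. Delsol et al. [9] gave a strictly contractive channel whose contraction is not detected by the Doeblin coefficients. For amplitude damping, the outputs of each power have no nonzero common positive lower bound [10]. In the other direction, an elementary estimate on the Choi operator gives $\alpha\ge1-d^2\varepsilon$ for a $d$-dimensional channel within $\varepsilon$ of a replacer. This determines decoupling times only up to a factor of order $\log d$, the number of qubits. We are not aware of an earlier converse to (2) that is independent of the dimension.

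### 1.2 Summary of Contributions

We determine when the bounds in (2) become tight after grouping several uses of a channel.

1. Near the completely depolarizing channel, we prove the sharp bound $\alpha_+(\mathcal N_2\circ\mathcal N_1)\ge1-\varepsilon_1-\varepsilon_2$ (Theorem 1). No reversibility is assumed.
2. We prove converses near an arbitrary replacer channel (Theorem 2).
3. For all channels, we prove a converse to the second bound in (2) and to its conditional trace-distance version (Theorem 3). It follows that $\alpha_+$ cannot be replaced by $\alpha$ in that bound, which answers the first open question of [7] (Corollary 1).
4. We show that there is no dimension-free converse for a single step (Proposition 1).

Table 1 lists the consequences for convergence times. We also obtain a quantum version of (1) (Theorem 5), and we show that a unital mixing channel has zero quantum capacity after twice its decoupling time (Corollary 2).

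| Channels | Ratio of times | Worst case |
|---|---|---|
| Unital | $t_{\alpha_+}/t_{\rm dec}$ and $t_\alpha/t_{\rm dec}$ | at most $4$ |
| Fixed point of smoothed rank $r$ | $t_\alpha/t_{\rm dec}$ | $\Theta(1+\log(d/r))$ |
| Fixed point of condition number $\kappa$ | $t_{\alpha_+}/t_{\rm dec}$ | $\Theta(1+\log\kappa)$ |
| All | $t_{\alpha_+}/t_\eta$ | at most $4$ |

*Table 1. The loss in the Doeblin bounds. The times are defined in Section 2.2, and the precise statements are Theorem 4 and Proposition 4.*

The idea of splitting the evolution at its midpoint comes from the proof of (1). That proof treats the entries of $W^2$ one at a time, which does not suffice for the completely positive order. We instead start from the singlet-fraction formula of [7] and absorb its decoder into the first channel.

## 2 Preliminaries

### 2.1 Doeblin and Contraction Coefficients

All systems are finite dimensional, and $\log$ has base two. We write $\pi$ for the maximally mixed state, $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $E_\gamma(\rho\|\sigma)=\operatorname{Tr}(\rho-\gamma\sigma)_+$ for $\gamma\ge1$. The Choi operator of a map is $\Gamma^{\mathcal N}=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$. We set $\mathcal R^X(\cdot)=\operatorname{Tr}[\cdot]X$ and $\operatorname{Ad}_Y(\cdot)=Y(\cdot)Y^\dagger$. The notation $\mathcal N\ge\mathcal M$ means that $\mathcal N-\mathcal M$ is completely positive (CP). Identity maps on a reference system $R$ are omitted.

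The Doeblin coefficients of a channel are

$$\alpha(\mathcal N)=\sup_{X=X^\dagger}\{\operatorname{Tr}X:\mathcal N\ge\mathcal R^X\},\qquad\alpha_+(\mathcal N)=\max_{X\ge0}\{\operatorname{Tr}X:\mathcal N\ge\mathcal R^X\}.$$

For $c\in[0,1]$, the inequality $\alpha_+(\mathcal N)\ge c$ says that $\mathcal N=c\,\mathcal R^\tau+(1-c)\mathcal M$ for a state $\tau$ and a channel $\mathcal M$. The induced coefficient $\alpha_I$ is defined like $\alpha$, but requires only $\mathcal N(\rho)\ge X$ for every state $\rho$.

We have $\alpha_+\le\alpha\le\alpha_I$. None of these decreases under pre- or post-processing, and $1-\alpha$ is submultiplicative under composition [7]. Multiplying out the decompositions above shows the same for $1-\alpha_+$.

The complete coefficient $\eta^c_\gamma(\mathcal N)$ is the least $\eta\ge0$ such that

$$E_\gamma(\mathcal N(\rho_{RA})\|\mathcal N(\sigma_{RA}))\le\eta\,E_\gamma(\rho_{RA}\|\sigma_{RA})$$

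for all $R$ and all states with $\rho_R=\sigma_R$. We write $\eta^c_{\rm Tr}=\eta^c_1$. The conditional coefficient $\eta^\Delta_{\mathbb D}(\mathcal N)$ of a divergence $\mathbb D$ is the least $\eta\ge0$ such that, for all $R$ and all states,

$$\mathbb D(\mathcal N(\rho_{RA})\|\mathcal N(\sigma_{RA}))-\mathbb D(\rho_R\|\sigma_R)\le\eta\,[\mathbb D(\rho_{RA}\|\sigma_{RA})-\mathbb D(\rho_R\|\sigma_R)]$$

whenever the bracket is finite. We write $\eta^\Delta_{\rm Tr}$ when $\mathbb D=T$. All these coefficients are submultiplicative under composition. If $\mathbb D$ is jointly convex and obeys data processing, then [8, Proposition 2]

$$\eta^\Delta_{\mathbb D}(\mathcal N)\le1-\alpha_+(\mathcal N).\tag{3}$$

### 2.2 Decoupling Times and Doeblin Times

For a state $\omega$, define

$$\varepsilon(\mathcal N,\omega)=\tfrac12\|\mathcal N-\mathcal R^\omega\|_\diamond=\sup_{\rho_{RA}}T(\mathcal N(\rho_{RA}),\rho_R\otimes\omega).$$

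A channel on a $d$-dimensional system is *mixing* with fixed point $\omega$ if $\mathcal N^t\to\mathcal R^\omega$. Its decoupling time $t_{\rm dec}(\delta)$ is the least $t\ge1$ with $\varepsilon(\mathcal N^t,\omega)\le\delta$ [7].

**Definition 1 (Doeblin Times).** For $a\in\{\alpha_I,\alpha,\alpha_+\}$, let $t_a(\delta)$ be the least $t\ge1$ with $a(\mathcal N^t)\ge1-\delta$. For $\eta=\sup_{\gamma>1}\eta^c_\gamma$ or $\eta=\eta^\Delta_{\rm Tr}$, let $t_\eta(\delta)$ be the least $t\ge1$ with $\eta(\mathcal N^t)\le\delta$. These times may be infinite. We omit $\delta$ from all times when $\delta=1/4$.

By (2), $t_{\rm dec}(\delta)\le t_\alpha(\delta)\le t_{\alpha_+}(\delta)$. Since $(\mathcal N^t-\mathcal R^\omega)^j=\mathcal N^{jt}-\mathcal R^\omega$, we also have

$$\varepsilon(\mathcal N^{jt_{\rm dec}},\omega)\le2^{-j-1}\qquad(j\ge1).\tag{4}$$

## 3 Two-Step Converse Bounds

Throughout this section, $\mathcal N_1:A\to B$ and $\mathcal N_2:B\to C$ are channels.

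### 3.1 An Overlap Formula

For a map $\mathcal F$ from a system to itself, let $\operatorname{tr}\mathcal F=\sum_{i,j}\langle i|\mathcal F(|i\rangle\langle j|)|j\rangle$ be its trace as a linear map. If $\mathcal F$ has Kraus operators $F_k$, then $\operatorname{tr}\mathcal F=\sum_k|\operatorname{Tr}F_k|^2$.

The dual semidefinite program for $\alpha(\mathcal N)$ minimizes $\operatorname{Tr}[Z\Gamma^{\mathcal N}]$ over $Z\ge0$ with $\operatorname{Tr}_AZ=I$ [7]. For $\alpha_+$ the constraint is $\operatorname{Tr}_AZ\ge I$, and strong duality holds because $Z=2I$ is strictly feasible. Writing $Z=\Gamma^{\mathcal D^\dagger}$ with $\mathcal D$ CP gives $\operatorname{Tr}[Z\Gamma^{\mathcal N}]=\operatorname{tr}(\mathcal D\circ\mathcal N)$, so

$$\alpha(\mathcal N)=\inf_{\mathcal D^\dagger(I)=I}\operatorname{tr}(\mathcal D\circ\mathcal N),\qquad\alpha_+(\mathcal N)=\inf_{\mathcal D^\dagger(I)\ge I}\operatorname{tr}(\mathcal D\circ\mathcal N).\tag{5}$$

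The first equality is the singlet-fraction formula of [7].

For $W\ge0$ on $C$ and a CP map $\mathcal D:C\to A$, define the following operators on $BC$:

$$\rho=\Gamma^{\mathcal N_2}/d_B,\qquad\rho_W=W^{1/2}\rho W^{1/2},\qquad\sigma_{\mathcal D}=\Gamma^{(\mathcal N_1\circ\mathcal D)^\dagger}/d_C.$$

**Lemma 1 (Overlap Formula).** With $\mathcal D$ ranging over channels,

$$\alpha(\mathcal N_2\circ\mathcal N_1)=d_Bd_C\inf_{\mathcal D}\operatorname{Tr}[\rho\,\sigma_{\mathcal D}],\qquad\alpha_+(\mathcal N_2\circ\mathcal N_1)=d_Bd_C\inf_{\mathcal D,\;W\ge I}\operatorname{Tr}[\rho_W\sigma_{\mathcal D}].$$

Moreover, for every channel $\mathcal D$ and all states $\omega_B$ and $\omega_C$,

$$T(\sigma_{\mathcal D},\omega_B^{\mathsf T}\otimes\pi)\le\varepsilon(\mathcal N_1,\omega_B),\qquad T(\rho,\pi\otimes\omega_C)\le\varepsilon(\mathcal N_2,\omega_C).\tag{6}$$

*Proof.* For every CP map $\mathcal D$, cyclicity of the trace gives

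$$\operatorname{tr}(\mathcal D\circ\mathcal N_2\circ\mathcal N_1)=\operatorname{tr}((\mathcal N_1\circ\mathcal D)\circ\mathcal N_2)=d_Bd_C\operatorname{Tr}[\rho\,\sigma_{\mathcal D}].\tag{7}$$

This proves the formula for $\alpha$. If $\mathcal D^\dagger(I)=W\ge I$, then $\mathcal D=\mathcal D'\circ\operatorname{Ad}_{W^{1/2}}$ for a channel $\mathcal D'$. Absorbing $\operatorname{Ad}_{W^{1/2}}$ into $\mathcal N_2$ proves the formula for $\alpha_+$.

Up to a full transpose and an exchange of tensor factors, $\sigma_{\mathcal D}$ is the output of $\mathcal N_1$ on $\Gamma^{\mathcal D}/d_C$. If $\mathcal D$ is a channel, this input is a state with reference marginal $\pi$. This gives the first inequality in (6). The second holds by definition. ∎

### 3.2 Channels near the Completely Depolarizing Channel

**Lemma 2.** If $X,Y\ge0$ act on an $n$-dimensional space, then

$$n\operatorname{Tr}[XY]\ge1-\operatorname{Tr}(\pi-X)_+-\operatorname{Tr}(\pi-Y)_+.$$

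*Proof.* Set $a=(I-nX)_+$ and $b=(I-nY)_+$. Then $nX\ge I-a\ge0$ and $nY\ge I-b\ge0$. Hence

$$n^2\operatorname{Tr}[XY]\ge\operatorname{Tr}[(I-a)(I-b)]\ge n-\operatorname{Tr}a-\operatorname{Tr}b.\qquad∎$$

**Theorem 1 (Two-Step Converse).** In all dimensions,

$$\alpha_+(\mathcal N_2\circ\mathcal N_1)\ge1-\varepsilon(\mathcal N_1,\pi)-\varepsilon(\mathcal N_2,\pi).$$

*Proof.* Fix a channel $\mathcal D$ and $W\ge I$. The operator $\rho_W$ need not dominate $\rho$, but it has the same eigenvalues as $\rho^{1/2}W\rho^{1/2}\ge\rho$. By Weyl's monotonicity theorem and (6),

$$\operatorname{Tr}(\pi-\rho_W)_+\le\operatorname{Tr}(\pi-\rho)_+\le\varepsilon(\mathcal N_2,\pi).$$

Also, $\operatorname{Tr}(\pi-\sigma_{\mathcal D})_+\le\varepsilon(\mathcal N_1,\pi)$ by (6). Now apply Lemmas 1 and 2. ∎

### 3.3 Channels near an Arbitrary Replacer

**Theorem 2.** Let $B=C$ have dimension $d$, let $\omega$ be a state, and set $\varepsilon_i=\varepsilon(\mathcal N_i,\omega)$. For every $\gamma\ge1$,

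$$\sqrt{\alpha(\mathcal N_2\circ\mathcal N_1)}\ge1-E_\gamma(\omega\|\pi)-\sqrt{2\gamma\varepsilon_1}-\sqrt{2\gamma\varepsilon_2}.\tag{8}$$

If $\omega>0$ has condition number $\kappa=\|\omega\|_\infty\|\omega^{-1}\|_\infty$, then

$$\alpha_+(\mathcal N_2\circ\mathcal N_1)\ge1-\kappa\varepsilon_1-2\kappa\sqrt{\varepsilon_2}.\tag{9}$$

*Proof.* Fix a channel $\mathcal D$, and set $\sigma=\sigma_{\mathcal D}$, $\rho_0=\pi\otimes\omega$, and $\sigma_0=\omega^{\mathsf T}\otimes\pi$.

*Proof of (8).* Let $f(x)=\min\{\sqrt x,\sqrt\gamma/d\}$. Since $f(x)^2\le x$,

$$\operatorname{Tr}[\rho\sigma]\ge\|f(\rho)f(\sigma)\|_2^2.$$

For Hermitian $X,Y$ and a $1$-Lipschitz function $g$, expanding in the two eigenbases gives $\|g(X)-g(Y)\|_2\le\|X-Y\|_2$. Combining this with the Powers–Størmer inequality [13] and (6),

$$\|f(\rho)-f(\rho_0)\|_2\le\|\sqrt\rho-\sqrt{\rho_0}\|_2\le\|\rho-\rho_0\|_1^{1/2}\le\sqrt{2\varepsilon_2}.$$

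Likewise, $\|f(\sigma)-f(\sigma_0)\|_2\le\sqrt{2\varepsilon_1}$. Since $0\le f\le\sqrt\gamma/d$, it follows that

$$d\,\|f(\rho)f(\sigma)\|_2\ge d\,\|f(\rho_0)f(\sigma_0)\|_2-\sqrt{2\gamma\varepsilon_1}-\sqrt{2\gamma\varepsilon_2}.$$

With $\omega_\gamma=\min\{\omega,\gamma/d\}$, we have $f(\rho_0)^2=\pi\otimes\omega_\gamma$ and $f(\sigma_0)^2=\omega_\gamma^{\mathsf T}\otimes\pi$. The first term on the right is therefore $\operatorname{Tr}\omega_\gamma=1-E_\gamma(\omega\|\pi)$. Lemma 1 gives (8).

*Proof of (9).* Fix $W\ge I$ and $s\in(0,1)$. Let $G$ be the spectral projector of $\rho_0^{-1/2}\rho\rho_0^{-1/2}$ for $[1-s,\infty)$. Then

$$s\operatorname{Tr}[I-G]\le\operatorname{Tr}[\rho_0^{-1/2}(I-G)\rho_0^{-1/2}(\rho_0-\rho)]\le\|\rho_0^{-1}\|_\infty\,\varepsilon_2.\tag{10}$$

As in Theorem 1, the ordered eigenvalues of $W^{1/2}\omega W^{1/2}$ dominate those of $\omega$. Thus there is a state $\omega'\le W^{1/2}\omega W^{1/2}$ with the same spectrum as $\omega$. Put

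$$\rho_0'=\pi\otimes\omega',\qquad Z=\rho_0^{-1/2}W^{-1/2}(\rho_0')^{1/2}.$$

The operator $Z$ is an invertible contraction. Let $\Pi$ project onto $Z^{-1}(\operatorname{ran}G)$. Then $\operatorname{Tr}\Pi=\operatorname{Tr}G$ and $Z\Pi Z^\dagger\le G$. Consequently,

$$\rho_W\ge(1-s)W^{1/2}\rho_0^{1/2}G\rho_0^{1/2}W^{1/2}\ge(1-s)\rho',\qquad\rho':=(\rho_0')^{1/2}\Pi(\rho_0')^{1/2}.$$

We have $0\le\rho'\le\rho_0'$, and (10) gives $\operatorname{Tr}[\rho_0'-\rho']\le\kappa\varepsilon_2/s$. Both $\rho_0'$ and $\sigma_0$ have operator norm at most $\kappa/d^2$, and $d^2\operatorname{Tr}[\rho_0'\sigma_0]=1$. Hence

$$d^2\operatorname{Tr}[\rho'\sigma]\ge d^2\operatorname{Tr}[\rho'\sigma_0]-\kappa\varepsilon_1\ge1-\kappa^2\varepsilon_2/s-\kappa\varepsilon_1.$$

Lemma 1 now gives $\alpha_+(\mathcal N_2\circ\mathcal N_1)\ge1-s-\kappa^2\varepsilon_2/s-\kappa\varepsilon_1$. Let $s\to\kappa\sqrt{\varepsilon_2}$ if this number is less than one. Otherwise (9) is trivial. ∎

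### 3.4 Arbitrary Channels

The next converse makes no assumption about the output states.

**Theorem 3.** For each $i\in\{1,2\}$, let $c_i$ be either $1-\eta^\Delta_{\rm Tr}(\mathcal N_i)$ or $(1-\eta^c_\gamma(\mathcal N_i))/\gamma$ for some $\gamma>1$. Then

$$\alpha_+(\mathcal N_2\circ\mathcal N_1)\ge c_1c_2.$$

In particular, for either choice of $\eta$ in Definition 1 and every channel $\mathcal N$ from a system to itself,

$$\eta(\mathcal N^2)\le1-\alpha_+(\mathcal N^2)\le2\eta(\mathcal N).\tag{11}$$

We first express both hypotheses as one testing inequality, and then use it to bound the inverse of the Choi operator.

**Lemma 3.** Let $\mathcal N:A\to B$ be a channel, and let $c=1-\eta^\Delta_{\rm Tr}(\mathcal N)$ or $c=(1-\eta^c_\gamma(\mathcal N))/\gamma$ with $\gamma>1$. For all $P_{RA},Q_{RA}\ge0$ with $P_R\le Q_R$, and all $0\le M_{RB}\le I$,

$$\operatorname{Tr}[(I-M)\mathcal N(P)]+\operatorname{Tr}[M\mathcal N(Q)]\ge c\operatorname{Tr}P.\tag{12}$$

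*Proof.* By homogeneity, the inequalities defining the coefficients apply to positive operators of equal trace.

For the hockey-stick coefficient, set $Z=\frac{\gamma}{\gamma-1}(Q_R-P_R)\otimes\pi$. The operators $P+Z$ and $Q+Z/\gamma$ have equal marginals on $R$, and $(P+Z)-\gamma(Q+Z/\gamma)=P-\gamma Q$. Therefore

$$\operatorname{Tr}[M\mathcal N(P-\gamma Q)]\le\eta^c_\gamma(\mathcal N)\operatorname{Tr}(P-\gamma Q)_+\le\eta^c_\gamma(\mathcal N)\operatorname{Tr}P.$$

Subtracting from $\operatorname{Tr}P$ and dividing by $\gamma$ implies (12).

For the conditional coefficient, enlarge $R$ by an orthogonal unit vector $|e\rangle$. Compare $P+\operatorname{Tr}[Q-P]\,|e\rangle\langle e|\otimes\pi$ with $Q$. Their trace distance exceeds that of their $R$ marginals by $\operatorname{Tr}(P-Q)_+$. After the channel, the excess is $\operatorname{Tr}(\mathcal N(P-Q))_+$. Hence $\operatorname{Tr}[M\mathcal N(P-Q)]\le\eta^\Delta_{\rm Tr}(\mathcal N)\operatorname{Tr}P$, which is (12). ∎

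**Lemma 4.** Suppose that a channel $\mathcal N:A\to B$ satisfies (12) with $c>0$ for all such $P,Q,M$, and that $\Gamma=\Gamma^{\mathcal N}>0$. Then there is a state $\tau$ on $B$ such that

$$\operatorname{Tr}[(\xi\otimes\tau^2)\Gamma^{-1}]\le\operatorname{Tr}[\xi]/c\qquad\text{for all }\xi\ge0\text{ on }A.\tag{13}$$

The left side, maximized over states $\xi$, is the exponential of the order-two geometric Rényi channel divergence [14] of $\mathcal R^\tau$ relative to $\mathcal N$. We use no properties of that divergence.

*Proof.* Fix a state $\xi=\sum_i|u_i\rangle\langle u_i|$, and let $S=\operatorname{Tr}_A[(\xi\otimes I)\Gamma^{-1}]>0$. We first show that $\operatorname{Tr}S^{-1}\ge c$.

For each basis vector $|b\rangle$ of $B$, define $|y_{ib}\rangle=\Gamma^{-1}(|u_i\rangle\otimes S^{-1}|b\rangle)$. Then

$$\sum_i(\langle u_i|\otimes I)|y_{ib}\rangle=|b\rangle,\qquad\sum_{i,b}\langle y_{ib}|\Gamma|y_{ib}\rangle=\operatorname{Tr}S^{-1}.$$

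Write $|y_{ib}\rangle=|u_i\rangle|b\rangle+\sum_{b'}|u_{ibb'}\rangle|b'\rangle$. The first identity says that $\sum_i\langle u_i|u_{ibb'}\rangle=0$ for all $b,b'$.

Let $R$ have an orthonormal basis consisting of $|0\rangle$ and vectors $|bb'\rangle$. With bars denoting complex conjugation, define for $s>0$

$$|q_i\rangle=|0\rangle|\bar u_i\rangle+\frac1s\sum_{b,b'}|bb'\rangle|\bar u_{ibb'}\rangle,\qquad Q=\sum_i|q_i\rangle\langle q_i|,\qquad P=|0\rangle\langle0|\otimes\pi.$$

The orthogonality relation gives $Q_R|0\rangle=|0\rangle$, so $P_R\le Q_R$. Define an operator from $RB$ to $B$ by

$$J=\langle0|\otimes I+s\sum_{b,b'}\langle bb'|\otimes|b\rangle\langle b'|.$$

Since $JJ^\dagger=(1+s^2d_B)I$, the operator $M=J^\dagger J/(1+s^2d_B)$ is a projector. For each Kraus operator $K$ of $\mathcal N$,

$$\langle b|J(I\otimes K)|q_i\rangle=\langle y_{ib}|\Big(\sum_a|a\rangle\otimes K|a\rangle\Big).$$

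Summing squared moduli over $K$, $i$, and $b$ gives the first of the identities

$$\operatorname{Tr}[M\mathcal N(Q)]=\frac{\operatorname{Tr}S^{-1}}{1+s^2d_B},\qquad\operatorname{Tr}[M\mathcal N(P)]=\frac1{1+s^2d_B}.$$

The second follows from $J(|0\rangle\otimes I)=I$. Letting $s\to0$ in (12) proves $\operatorname{Tr}S^{-1}\ge c$.

For this $\xi$, the state $\tau=S^{-1}/\operatorname{Tr}S^{-1}$ satisfies

$$\operatorname{Tr}[(\xi\otimes\tau^2)\Gamma^{-1}]=\operatorname{Tr}[\tau^2S]=1/\operatorname{Tr}S^{-1}\le1/c.$$

The left side is continuous, linear in $\xi$, and convex in $\tau$. The minimax theorem on the two compact state spaces provides one $\tau$ that works for every $\xi$. ∎

*Proof of Theorem 3.* Assume $c_1c_2>0$. Property (12) is preserved by pre- and post-processing. In particular, it holds for $(1-s)\mathcal N_i+s\mathcal R^\pi$ with the same constant $c_i$. By (5), $\alpha_+$ is upper semicontinuous, so it suffices to treat these perturbed channels for $s\in(0,1)$. We keep the notation $\mathcal N_i$ for them.

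Fix a channel $\mathcal D$ and $W\ge I$. The operators $G=\Gamma^{\mathcal N_2}$ and $H=d_C\sigma_{\mathcal D}$ are positive definite. Apply Lemma 4 to $\mathcal N_1\circ\mathcal D$ and transpose. This gives a state $\tau$ on $B$ such that

$$\operatorname{Tr}[(\tau^2\otimes\xi)H^{-1}]\le\operatorname{Tr}[\xi]/c_1\qquad(\xi\ge0).$$

Applying Lemma 4 to $\mathcal N_2$ gives a state $\nu$ on $C$ such that $\operatorname{Tr}[(\tau\otimes\nu^2)G^{-1}]\le1/c_2$. Now factor

$$(\tau\otimes\nu)^{3/2}=\big[(\tau^{1/2}\otimes\nu)G^{-1/2}\big]\,\big[G^{1/2}W^{1/2}H^{1/2}\big]\,\big[H^{-1/2}(\tau\otimes W^{-1/2}\nu^{1/2})\big].$$

The left side has Schatten $2/3$-quasinorm one. The squared Hilbert–Schmidt norm of the first factor is at most $1/c_2$. That of the third is at most $\operatorname{Tr}[\nu W^{-1}]/c_1\le1/c_1$. Hölder's inequality $\|XYZ\|_{2/3}\le\|X\|_2\|Y\|_2\|Z\|_2$ [15] therefore yields

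$$c_1c_2\le\|G^{1/2}W^{1/2}H^{1/2}\|_2^2=d_Bd_C\operatorname{Tr}[\rho_W\sigma_{\mathcal D}].$$

Lemma 1 proves the main claim. Letting $\gamma\downarrow1$ in the hockey-stick case, we obtain $\alpha_+(\mathcal N^2)\ge(1-\eta(\mathcal N))^2$ for both choices of $\eta$. Together with (2) and (3), this proves (11). ∎

## 4 Converse Bounds for Example Channels

### 4.1 Pauli Channels

For $d=2^m$, consider $\mathcal N=\sum_yp(y)\operatorname{Ad}_{P_y}$, where the Pauli operators $P_y$ are indexed by $y\in\mathbb F_2^{2m}$. Taking $\mathcal D=\operatorname{Ad}_{P_y}$ in (5) gives $\alpha(\mathcal N)\le d^2p(y)$.

**Proposition 1 (Two Steps Are Necessary).**

1. For every $\varepsilon\in(0,1/2]$ that is a multiple of $d^{-2}$, some Pauli channel satisfies $\varepsilon(\mathcal N,\pi)\le\varepsilon$, $\alpha(\mathcal N)=0$, and $\alpha_+(\mathcal N^2)=\alpha(\mathcal N^2)=1-2\varepsilon$.
2. Some Pauli channel satisfies $\alpha(\mathcal N)\le1/d$ and $\eta^c_\gamma(\mathcal N)\le2/d$ for all $\gamma\ge1$.

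*Proof.* Fix $x\ne0$. For the first item, choose a set $S$ of size $\varepsilon d^2$ that is disjoint from $S+x$. Let $d^2p$ equal $0$ on $S$, $2$ on $S+x$, and $1$ elsewhere. The triangle inequality gives $\varepsilon(\mathcal N,\pi)\le\varepsilon$, and $\alpha(\mathcal N)=0$ because $p$ has a zero. Moreover,

$$\alpha(\mathcal N^2)\le d^2\sum_yp(y)p(y+x)=1-2\varepsilon.$$

Theorem 1 gives equality for both coefficients.

For the second item, put $a=1/d$. Let $d^2p$ equal $a$ at $0$, $2-a$ at $x$, and $1$ elsewhere, so that $\alpha(\mathcal N)\le a$. Given $0\le M_{RB}\le I$, set $Z=a^2M$ and $\bar M=\sum_yP_yZP_y$. Then $\bar M$ acts only on $R$, we have $Z\le\bar M$ and $Z\le a^2I$, and

$$\mathcal N^\dagger(M)=\bar M-(1-a)Z+(1-a)P_xZP_x.$$

Split a vector as $v=v_0+v_1$ using the spectral subspaces of $\bar M$ for $[0,a]$ and $(a,1]$. By Cauchy–Schwarz,

$$(1-a)\langle v|Z|v\rangle\le(1-a)\big[(1+a)\langle v_0|Z|v_0\rangle+(1+a^{-1})\langle v_1|Z|v_1\rangle\big]\le\langle v_0|\bar M|v_0\rangle+a\|v_1\|^2.$$

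Thus $K=(\bar M-aI)_+$ satisfies $K\le\mathcal N^\dagger(M)\le K+2aI$. For states with $\rho_R=\sigma_R$ we have $\operatorname{Tr}[K(\rho-\gamma\sigma)]\le0$. Hence $\operatorname{Tr}[M\mathcal N(\rho-\gamma\sigma)]\le2aE_\gamma(\rho\|\sigma)$, and maximizing over $M$ completes the proof. ∎

### 4.2 Multilevel Amplitude-Damping Channels

Let $n\ge1$, $d=n+1$, $\lambda\in(0,1)$, and $\Pi=I-|0\rangle\langle0|$. Define $\mathcal A_{n,\lambda}$ by the Kraus operators

$$|0\rangle\langle0|+\lambda\Pi,\qquad\sqrt{1-\lambda^2}\,|0\rangle\langle j|\quad(1\le j\le n).$$

Its powers satisfy $\mathcal A_{n,\lambda}^t=\mathcal A_{n,\lambda^t}$.

**Proposition 2.** We have $\varepsilon(\mathcal A_{n,\lambda},|0\rangle\langle0|)\le\lambda$ and $\alpha_I(\mathcal A_{n,\lambda})\le1/(1+n\lambda^2)$.

*Proof.* Let $V_\lambda$ be the dilation given by these Kraus operators. Then $V_0$ dilates the replacer, and $V_0^\dagger V_\lambda\ge\sqrt{1-\lambda^2}\,I$. On any purified input, the two output vectors have overlap at least $\sqrt{1-\lambda^2}$. Their trace distance is therefore at most $\lambda$.

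Now measure the output in the Fourier basis $|f_b\rangle=d^{-1/2}\sum_{j=0}^n\zeta^{bj}|j\rangle$, where $\zeta$ is a primitive $d$th root of unity. The resulting measurement on the input is

$$F_b=\frac{|v_b\rangle\langle v_b|+(1-\lambda^2)\Pi}{d},\qquad|v_b\rangle=|0\rangle+\lambda\sum_{j=1}^n\zeta^{bj}|j\rangle.\tag{14}$$

The operator $Y=|0\rangle\langle0|-\Pi/(n\lambda^2)$ satisfies $\langle v_b|Y|v_b\rangle=0$. Let $X$ be feasible for $\alpha_I$. Using the input proportional to $Y|v_b\rangle$, we find

$$\langle f_b|X|f_b\rangle\le\frac{\langle v_b|YF_bY|v_b\rangle}{\langle v_b|Y^2|v_b\rangle}=\frac{1-\lambda^2}{d(1+n\lambda^2)}.$$

Summing over $b$ proves the claim. ∎

### 4.3 Generalized Amplitude-Damping Channels

On a qubit, let $\mathcal G_{p,\lambda}=p\,\mathcal A_{1,\lambda}+(1-p)\,\mathcal X\circ\mathcal A_{1,\lambda}\circ\mathcal X$, where $\mathcal X$ is the bit flip and $p\in[0,1]$. This channel has fixed point $\omega_p=\operatorname{diag}(p,1-p)$, and $\mathcal G_{p,\lambda}^t=\mathcal G_{p,\lambda^t}$.

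**Proposition 3.** We have $\varepsilon(\mathcal G_{p,\lambda},\omega_p)\le\lambda$ and $\alpha_+(\mathcal G_{p,\lambda})\le(1-p)/\lambda^2$.

*Proof.* The first bound follows from Proposition 2 and convexity. For the second, take $\mathcal D=\operatorname{Ad}_{\operatorname{diag}(1,-1/\lambda)}$ in (5). Its value is $(1-p)(\lambda-1/\lambda)^2$. ∎

It is asked in [7] whether $\eta^c_\gamma\le1-\alpha$ holds in general. It fails by the largest possible margin.

**Corollary 1.** For every $\gamma>1$ and $\lambda\in(0,1)$, we have $\eta^c_\gamma(\mathcal A_{1,\lambda})=1$, whereas $1-\alpha(\mathcal A_{1,\lambda})\le2\lambda$.

*Proof.* Proposition 3 gives $\alpha_+(\mathcal A_{1,\lambda}^2)=0$, so Theorem 3 forces $\eta^c_\gamma(\mathcal A_{1,\lambda})=1$. The value $\alpha(\mathcal A_{1,\lambda})=(1-\lambda)^2$ is computed in [7]. ∎

## 5 Applications of the Converse Bounds

### 5.1 Tightness of Doeblin Bounds on Decoupling Times

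For $\mu\in[0,1)$, the *smoothed rank* $r_\mu(\omega)$ is the least rank of a projector $P$ with $\operatorname{Tr}[P\omega]\ge1-\mu$. Thus $\log(d/r_\mu(\omega))$ counts the qubits saved by compressing $\omega$ with failure probability at most $\mu$.

**Theorem 4.** Let $\mathcal N$ be a mixing channel in dimension $d$ with fixed point $\omega$.

1. If $\mathcal N$ is unital, then for all $\delta\in(0,1)$,
$$t_{\rm dec}(\delta)\le t_\alpha(\delta)\le t_{\alpha_+}(\delta)\le2\,t_{\rm dec}(\delta/2).$$
In particular, $t_{\alpha_+}\le4\,t_{\rm dec}$.
2. For all $\mu\in(0,1)$,
$$t_\alpha\le\frac{14}{\mu^2}\log\!\Big(\frac{32\,d}{\mu^2\,r_\mu(\omega)}\Big)\,t_{\rm dec}.$$
3. If $\omega$ has finite condition number $\kappa$, then $t_{\alpha_+}\le4\log(12\kappa)\,t_{\rm dec}$.
4. If $g=\frac12-T(\omega,\pi)>0$, then $t_{\alpha_+}\le2\lceil\log(1/g)\rceil\lceil g^{-1}\ln4\rceil\,t_{\rm dec}$.
5. For either $\eta$ in Definition 1, $t_\eta\le t_{\alpha_+}\le4\,t_\eta$. This item does not require mixing.

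*Proof.* Item 1 follows from Theorem 1, and (4) gives $t_{\rm dec}(1/8)\le2t_{\rm dec}$.

For item 2, let $r=r_\mu(\omega)$ and $\gamma=d/r$. List the eigenvalues $w_i$ of $\omega$ in decreasing order. Then $w_r\le1/r$, and minimality of $r$ gives $\sum_{i\ge r}w_i>\mu$. Hence

$$1-E_\gamma(\omega\|\pi)=\sum_i\min\{w_i,1/r\}>\mu.$$

With $j=\lceil\log(16\gamma/\mu^2)\rceil$, inequalities (4) and (8) give $\alpha(\mathcal N^{2jt_{\rm dec}})\ge\mu^2/4$. Repeating this block $\lceil4\mu^{-2}\ln4\rceil\le7\mu^{-2}$ times reduces $1-\alpha$ to at most $1/4$.

For item 3, take $j=\lceil\log(72\kappa^2)\rceil\le2\log(12\kappa)$. Then (4) and (9) give

$$1-\alpha_+(\mathcal N^{2jt_{\rm dec}})\le\tfrac1{144}+\tfrac16<\tfrac14.$$

For item 4, take $j=\lceil\log(1/g)\rceil$. By (4) and the triangle inequality, $\varepsilon(\mathcal N^{jt_{\rm dec}},\pi)\le(1-g)/2$. Theorem 1 gives $\alpha_+(\mathcal N^{2jt_{\rm dec}})\ge g$. Now repeat this block $\lceil g^{-1}\ln4\rceil$ times.

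For item 5, the lower bound follows from (2) and (3). For the upper bound, (11) gives $1-\alpha_+(\mathcal N^{4t_\eta})\le2\eta(\mathcal N^{2t_\eta})\le1/8$. ∎

In contrast with (1), the dependence on the fixed point cannot be removed.

**Proposition 4 (Optimality).**

1. For every state $\omega$ and $\mu\in[0,1)$, there is a mixing channel with fixed point within trace distance $\mu$ of $\omega$ such that
$$t_{\rm dec}=1,\qquad t_\alpha\ge t_{\alpha_I}\ge\tfrac14\log\big(d/r_\mu(\omega)\big).$$
2. For every $\kappa\ge1$, there is a mixing qubit channel whose fixed point has condition number $\kappa$, with $t_{\rm dec}=1$ and $t_{\alpha_+}\ge\frac14\log(3\kappa/4)$.
3. There is a mixing qubit channel with $T(\omega,\pi)=\frac12$, $t_{\rm dec}=1$, and $t_{\alpha_+}=\infty$.

*Proof.* For item 1, let $r=r_\mu(\omega)$, and let $\tilde\omega$ be the normalized restriction of $\omega$ to its $r$ largest eigenvalues. Then $T(\omega,\tilde\omega)\le\mu$. Set $n=\lfloor d/r\rfloor-1$. If $n=0$, the channel $\mathcal R^{\tilde\omega}$ suffices.

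Otherwise, let $\mathcal V$ embed $\mathbb C^{n+1}\otimes\mathbb C^r$ isometrically into $\mathbb C^d$, identifying $|0\rangle\otimes\mathbb C^r$ with the support of $\tilde\omega$. Choose a channel $\mathcal P$ with $\mathcal P\circ\mathcal V=\operatorname{id}$, and define

$$\mathcal N=\mathcal V\circ(\mathcal A_{n,1/4}\otimes\mathcal R^{\tilde\omega})\circ\mathcal P.$$

By Proposition 2, this channel is mixing with fixed point $\tilde\omega$ and has $t_{\rm dec}=1$. The channel $\mathcal A_{n,4^{-t}}$ is obtained from $\mathcal N^t$ by pre- and post-processing, so

$$\alpha_I(\mathcal N^t)\le\frac1{1+n\,16^{-t}}.$$

Reaching $3/4$ requires $16^t\ge3n\ge n+2>d/r$.

For items 2 and 3, apply Proposition 3 to the powers of $\mathcal G_{p,1/4}$, with $p=\kappa/(1+\kappa)$ and $p=1$, respectively. ∎

**Discussion.** For fixed $\mu$, the upper and lower bounds on $t_\alpha/t_{\rm dec}$ agree up to constants and the stated perturbation of the fixed point. If $\omega$ is maximally mixed on an $r$-dimensional subspace, no perturbation is needed, and the worst-case ratio is $\Theta(1+\log(d/r))$. The lower bound applies even to $\alpha_I$, so the intermediate cone-restricted coefficients of [7] do not avoid it.

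The results also quantify the benefit of allowing Hermitian $X$, as advocated in [7]. On a qubit, $t_\alpha/t_{\rm dec}$ is bounded by a universal constant. In every dimension, $t_{\alpha_+}/t_{\rm dec}$ is bounded in terms of $T(\omega,\pi)$ when this distance is below $1/2$. At distance exactly $1/2$ it can be infinite, already for a qubit.

### 5.2 A Quantum Aldous–Diaconis Inequality

Theorem 1 does not specify the state prepared by the replacer, whereas (1) uses the stationary distribution. Obtaining the stationary state costs exactly one more step.

**Theorem 5.** Every channel with $\mathcal N=\mathcal N^\dagger$ satisfies

$$\mathcal N^3\ge\big(1-3\,\varepsilon(\mathcal N,\pi)\big)\,\mathcal R^\pi.$$

However, for every $c>0$ there is a channel $\mathcal N=\mathcal N^\dagger$ with $\varepsilon(\mathcal N,\pi)\le c$ and $\mathcal N^2\not\ge c\,\mathcal R^\pi$.

*Proof.* Put $\varepsilon=\varepsilon(\mathcal N,\pi)$. By self-duality of the positive semidefinite cone, it suffices to show that $\operatorname{tr}(\mathcal D\circ\mathcal N^3)\ge1-3\varepsilon$ for each CP map $\mathcal D$ with $\operatorname{tr}(\mathcal D\circ\mathcal R^\pi)=1$. This normalization says that $\xi=\mathcal D^\dagger(I)/d$ is a state.

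The state $\Gamma^{\mathcal D\circ\mathcal N}/d$ has reference marginal $\mathcal N(\xi)^{\mathsf T}$, which is within $\varepsilon$ of $\pi$. Taking $\mathcal N_1=\mathcal N_2=\mathcal N$ in Section 3.1, we therefore have

$$T(\sigma_{\mathcal D\circ\mathcal N},\pi)\le2\varepsilon,\qquad T(\rho,\pi)\le\varepsilon.$$

The first claim follows from (7) and Lemma 2.

For the second, define $\mathcal F(\cdot)=\sum_b\operatorname{Tr}[F_b\,\cdot\,]\,|b\rangle\langle b|$ using (14). This channel is unital because $\operatorname{Tr}F_b=1$. Proposition 2 gives $\varepsilon(\mathcal F,\pi)\le\lambda$. Its adjoint measures $b$ and prepares $F_b\ge(1-\lambda^2)\Pi/d$, so $\varepsilon(\mathcal F^\dagger,\pi)\le\lambda^2+1/d$.

With $Y$ as in Proposition 2, direct calculation gives

$$\operatorname{tr}(\operatorname{Ad}_Y\circ\mathcal F^\dagger\circ\mathcal F)=\sum_b\operatorname{Tr}[F_bYF_bY]=\frac{1-\lambda^4}{dn\lambda^4},\qquad\operatorname{tr}(\operatorname{Ad}_Y\circ\mathcal R^\pi)\ge\frac1d.$$

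Hence $\mathcal F^\dagger\circ\mathcal F\ge c\,\mathcal R^\pi$ requires $c\le1/(n\lambda^4)$.

Finally, let $\mathcal N=\operatorname{Swap}\circ(\mathcal F\otimes\mathcal F^\dagger)$. This channel is self-adjoint, and

$$\varepsilon(\mathcal N,\pi)\le\lambda+\lambda^2+1/d,\qquad\mathcal N^2=(\mathcal F^\dagger\circ\mathcal F)\otimes(\mathcal F\circ\mathcal F^\dagger).$$

Fixing the second input and discarding the second output shows that $\mathcal N^2\ge c\,\mathcal R^\pi$ also requires $c\le1/(n\lambda^4)$. Take $\lambda=n^{-1/5}$ with $n$ large. ∎

### 5.3 Entropy Contraction and Quantum Capacity

**Corollary 2.** Let $\mathcal N$ be a unital mixing channel.

1. For every jointly convex divergence $\mathbb D$ obeying data processing,
$$\eta^\Delta_{\mathbb D}(\mathcal N^2)\le2\,\varepsilon(\mathcal N,\pi)\le2\big(1-\alpha(\mathcal N)\big).$$
2. For every $\rho_{RA}$ and $j\ge1$, the relative entropy satisfies
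$$D\big(\mathcal N^{2jt_{\rm dec}}(\rho_{RA})\,\|\,\rho_R\otimes\pi\big)\le2^{-j}D(\rho_{RA}\|\rho_R\otimes\pi).$$
3. The channel $\mathcal N^{2t_{\rm dec}}$ has zero quantum capacity.

*Proof.* Item 1 combines (3), Theorem 1, and (2). Item 2 follows by applying item 1 to $\mathcal N^{jt_{\rm dec}}$ and using (4). For item 3, Theorem 1 gives $\mathcal N^{2t_{\rm dec}}=\frac12\mathcal R^\tau+\frac12\mathcal M$. This is a post-processing of the erasure channel with erasure probability $1/2$, whose quantum capacity is zero [16]. ∎

**Discussion.** Gao, Junge, LaRacuente, and Li [11] derive complete entropy decay from a return time defined by two-sided CP inequalities. Gao and Wang [12] use hyperboundedness together with a gap. For unital mixing channels, Corollary 2 needs only convergence in diamond distance. The difference can be large: a depolarizing channel with fixed parameter in $(0,1)$ has constant decoupling time, while its two-sided CP return time is of order $\log d$. Those works also cover nontrivial fixed-point algebras, which we do not treat.

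## 6 Conclusion

### 6.1 Summary

We proved two-step converses to the quantum Doeblin bounds. For complete hockey-stick contraction, uniformly in $\gamma$, and for conditional trace-distance contraction, the coefficient $\alpha_+$ determines the convergence time of every channel within a factor of four. It does the same for the decoupling time of unital channels. For other fixed points, the worst-case loss is governed by the smoothed rank for $\alpha$ and by the condition number for $\alpha_+$.

### 6.2 Open Questions

1. What is the worst-case ratio $t_\alpha/t_{\rm dec}$ for an exactly prescribed fixed point? Our lower bound allows a perturbation, and we have not optimized the dependence on $\mu$ in Theorem 4.
2. Is $t_{\alpha_I}$ within a universal constant of the ordinary mixing time for every unital channel? Lemma 1 uses a reference system and does not decide this.
3. Which converses hold when the powers of a channel converge to a conditional expectation onto a nontrivial algebra?
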